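# The Minimax Complexity of Convex Spectral-Sum Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Chebyshev gradient descent minimizes a spectral-sum $\operatorname{tr}f(A(\theta))$ using only matrix-vector products, by combining random probe vectors with polynomials of random degree. We ask how many products *any* algorithm needs for this task. For every continuous convex $f$ and affine $A(\theta)$, we bound the minimax error from below by the largest term, and from above by the sum, of one explicit sequence. The sequence is read off from the increments of $f'$ between Chebyshev points. The bounds agree up to a logarithm for every Hölder continuous $f$, and up to constants for the standard objectives. Reaching error $\varepsilon$ per eigenvalue takes $\Theta(\varepsilon^{-3})$ products for the nuclear norm, $\Theta(\varepsilon^{-5/2})$ for the entropy, and $\Theta(\kappa^{5/2}\varepsilon^{-2})$ for the log-determinant with condition number $\kappa$. Schatten-$p$ objectives have a phase transition at $p=3/2$. A stochastic Chebyshev method attains the upper bound. The lower bound holds for all adaptive randomized algorithms. It rests on a random matrix that leaks information at a prescribed slow rate, whichever vectors it is multiplied by.

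## 1 Introduction

Nuclear norm minimization, experimental design and maximum entropy estimation all lead to *convex spectral optimization* problems,

$$\min_{\theta\in\mathcal C}\ F(\theta):=\frac1d\operatorname{tr}f(A(\theta))+g(\theta),\qquad A(\theta)=A_0+\sum_{i=1}^m\theta_iA_i. \tag{1}$$

Here the $A_i$ are symmetric $d\times d$ matrices, $f$ is a convex scalar function, and $g$ is a known convex function. When $d$ is large, factorizing $A(\theta)$ is too expensive, and the cost of an algorithm is measured in matrix-vector products.

Han, Avron and Shin [1] proposed to minimize spectral-sums by stochastic gradient descent, with gradients obtained from a randomly truncated Chebyshev series. For analytic $f$, they found the degree distribution that minimizes an upper bound on the variance, and proved convergence for strongly convex objectives. Related random and multilevel truncations appear in [2, 3, 4]. The optimality statements in this literature compare estimators within one family. They leave open whether a different algorithm could solve (1) much faster, for instance by recycling Krylov subspaces, reducing variance across iterations, or avoiding gradients altogether.

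The lower bounds known to us do not answer this question. Bounds for stochastic optimization [5] assume a noisy oracle, whereas matrix-vector products are exact. For *evaluating* a spectral-sum, there are lower bounds in terms of the polynomial degree [6, 7] and of the number of probes [8]. Optimization turns out to be much more expensive. For the nuclear norm in high dimension, the objective can be evaluated to accuracy $\varepsilon$ with $O(1/\varepsilon)$ products, while we show that minimizing it requires $\Omega(1/\varepsilon^3)$.

**Contribution.** We determine the worst-case complexity of (1) as a function of $f$, for both convex and strongly convex $g$ (Theorem 3). No smoothness of $f$ is required.

Our main contribution is the lower bound. It shows that the cost of the polynomial degree multiplies the cost of stochastic optimization, and that no algorithm can amortize one against the other. We hide a good solution in a perturbation of a Hua–Pickrell random matrix [9, 10], whose law is indexed by a point of the Siegel upper half-space. Each query updates this point by a holomorphic map. By the Schwarz–Pick lemma, two laws that start close therefore stay close after any sequence of adaptive queries. As a result, a query reveals only $O(d/n)$ nats about the solution, where $n$ is the degree needed to resolve the relevant part of the spectrum. Planted instances were used for matrix-vector lower bounds in [11], and closure of an ensemble under Schur complements was used in [12]. To our knowledge, this ensemble and the contraction argument are new in this setting.

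The upper bound uses the random-degree idea of [1], with the degree sampled as in multilevel Monte Carlo [13, 14] (see [15] for multilevel gradient methods). The new ingredient is the function being expanded, an approximate subgradient of $f$ adapted to the query budget.

## 2 Preliminaries

We write $\mathcal S^{d\times d}$ for the real symmetric matrices. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

### 2.1 Chebyshev cells

For $n=2,4,8,\dots$, the *cells of level $n$* are

$$J_{n,j}=\Big[-\cos\frac{j\pi}n,\,-\cos\frac{(j+1)\pi}n\Big],\qquad 0\le j<n.$$

The two cells containing $\pm1$ are *outer*, and the others are *interior*. For $1\le j<n/2$, and symmetrically on the right half,

$$|J_{n,j}|\asymp\frac j{n^2},\qquad \operatorname{dist}(J_{n,j},-1)\asymp\frac{j^2}{n^2},\qquad |J_{n,j}|\le3\operatorname{dist}(J_{n,j},-1). \tag{2}$$

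Each cell splits into two cells of the next level. The interior child of an outer cell has at least half its length.

We use Jackson's theorem [16]: if $h\circ\cos$ is $\Lambda$-Lipschitz, then some polynomial of degree less than $k$ is within $\pi\Lambda/(2k)$ of $h$ on $[-1,1]$.

### 2.2 Spectral-sums and the query model

Let $\Sigma_h(X)=\operatorname{tr}h(X)$. Suppose that $h(y)\ge h(x)+\phi(x)(y-x)-\eta$ for all eigenvalues $x$ of $X$ and $y$ of $Y$. Summing these inequalities, weighted by the squared inner products of the eigenvectors, gives Klein's inequality

$$\Sigma_h(Y)\ge\Sigma_h(X)+\operatorname{tr}\big(\phi(X)(Y-X)\big)-\eta d. \tag{3}$$

If $h$ is convex, so is $\Sigma_h$. In that case, deleting the off-diagonal blocks of a $2\times2$ block matrix does not increase $\Sigma_h$, because the result is the average of the matrix and an orthogonal conjugate of it.

We make the following assumptions on (1).

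- $(\mathcal A0)$ $\mathcal C$ is compact and convex, and $A(\theta)$ has its eigenvalues in $[-1,1]$ for $\theta\in\mathcal C$.
- $(\mathcal A1)$ $f$ and $g$ are continuous and convex on $[-1,1]$ and $\mathcal C$, respectively.
- $(\mathcal A2)$ $\|\sum_{i\ge1}\theta_iA_i\|_2\le L\|\theta\|_2$ for all $\theta\in\mathbb R^m$.

A *query* $(\theta,\mathbf u,\mathbf v)$ returns $A(\theta)\mathbf v$ and $\nabla_\theta(\mathbf u^\top A(\theta)\mathbf v)$ exactly. An algorithm may be randomized and adaptive, and all other computation is free. It knows $f,g,\mathcal C,L$ and the traces of $A_1,\dots,A_m$.

Consider algorithms that make at most $Q\ge1$ queries in expectation on every instance, and output $\widehat\theta\in\mathcal C$. Let $\mathcal E_f(Q;L,R)$ be the minimax value of $\mathbf EF(\widehat\theta)-\min_{\mathcal C}F$ over instances of all sizes $d,m$ with $\operatorname{diam}\mathcal C\le R$. Define $\mathcal E^{\rm sc}_f(Q;L,\alpha)$ in the same way, replacing the diameter bound by $\alpha$-strong convexity of $g$.

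Fix a selection $f'$ of subgradients on $(-1,1)$. Since the traces are known, a linear term can be moved from $f$ to $g$, so we assume $f'(0)=0$. This is the only use of the traces.

## 3 Stochastic Chebyshev gradients of convex spectral-sums

For an interior cell $J=[x,y]$, let $D(J)=f'(y)-f'(x)$. Given $Q\ge1$ and $r>0$, define

$$s_n=\frac r{\sqrt{1+Q/n}},\qquad \Phi_n(Q,r)=\max_{J\text{ interior of level }n}D(J)\min\{|J|,s_n\}, \tag{4}$$

with $\Phi_2=0$. Let

$$\Phi_*(Q,r)=\sup_n\Phi_n(Q,r),\qquad S(Q,r)=\sum_n\Phi_n(Q,r),$$

where $n$ ranges over powers of two.

To interpret (4), take $r=LR$. The budget pays for about $Q/n$ probes of degree $n$. That many stochastic gradient steps leave an error of $s_n$ per unit of slope. The feature of $f$ inside $J$ can thus be handled with error $D(J)s_n$, or ignored with error $D(J)|J|$.

### 3.1 The gradient estimator

We first discard the features of $f$ that the budget cannot resolve. We assume $0<S<\infty$, since otherwise the upper bounds below are trivial.

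**Lemma 1.** *There are a continuous $\phi:[-1,1]\to\mathbb R$ and numbers $D_n\ge0$ with $\sum_nD_ns_n\le3S$ such that:*

1. *$f(y)\ge f(x)+\phi(x)(y-x)-2S$ for all $x,y\in[-1,1]$;*
2. *$\|\phi\|_\infty\le\sum_nD_n$, and the best uniform approximation $p_k$ of $\phi$ of degree less than $k$ satisfies $\|\phi-p_k\|_\infty\le\sum_nD_n\min\{1,n/k\}$.*

Let $k$ range over the powers of two with $1\le k\le Q$. Set $\Delta_1=p_1$, $\Delta_k=p_k-p_{k/2}$ for $k>1$, and $b_k=\|\Delta_k\|_\infty$. Draw $k$ with probability $q_k\propto b_k/\sqrt k$ and an independent Rademacher vector $\mathbf v$. Define

$$\psi_i=\frac1{d\,q_k}\,\mathbf v^\top\Delta_k(A(\theta))\,A_i\,\mathbf v,\qquad i=1,\dots,m. \tag{5}$$

The Chebyshev recurrence computes $\Delta_k(A(\theta))\mathbf v$ with $k-1$ queries, and one more query gives $\psi$. The expected cost is therefore $N=\sum_kkq_k\le Q$. If all $b_k$ vanish, we set $\psi=0$ and $N=1$.

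**Lemma 2.** *For $\theta\in\mathcal C$, let $\bar\psi_i=\frac1d\operatorname{tr}(\phi(A(\theta))A_i)$. Then*

$$\|\mathbf E\psi-\bar\psi\|_2\le C\frac{LS}r,\qquad \frac NQ\,\mathbf E\|\psi\|_2^2\le C\frac{L^2S^2}{r^2}.$$

All proofs are given in the appendix.

### 3.2 Main result: the minimax rate

Our main theorem shows that no algorithm does substantially better than gradient descent with (5).

**Theorem 3.** *For every continuous convex $f$, every $Q\ge1$ and all $L,R>0$,*

$$c\,\Phi_*(Q,LR)\ \le\ \mathcal E_f(Q;L,R)\ \le\ C\,S(Q,LR). \tag{6}$$

*For all $\alpha,r>0$,*

$$c\,\Phi_*(Q,r)-\frac{\alpha r^2}{L^2}\ \le\ \mathcal E^{\rm sc}_f(Q;L,\alpha)\ \le\ C\Big(S(Q,r)+\frac{L^2S(Q,r)^2}{\alpha r^2}\Big). \tag{7}$$

*The lower bounds hold even if the algorithm is given $A_1,\dots,A_m$ in full and pays only for products with $A_0$.*

The constants do not depend on $f$. When $\Phi_n$ decays geometrically on both sides of its peak, the bounds match up to constants. In general the gap is small.

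**Corollary 4.** *Fix a non-affine, Hölder continuous convex $f$, and fix $L,R,\alpha$. As $Q\to\infty$, the two sides of (6) differ by a factor $O(\log Q)$. For a suitable choice of $r$, the two sides of (7) differ by a factor $O(\log^2Q)$.*

## 4 The algorithm and the lower bound

### 4.1 Stochastic Chebyshev gradient descent

We use (5) within regularized dual averaging [17]. Let $\Lambda_t=t(t+1)/2$.

> **Algorithm 1** (for strongly convex $g$)
>
> 1. **Input:** budget $Q$ and parameter $r$. Set $T=\lfloor Q/N\rfloor$.
> 2. For $t=1,\dots,T$:
>    - set $\theta^{(t)}=\arg\min_{\theta\in\mathcal C}\big\{\sum_{j<t}j\langle\psi^{(j)},\theta\rangle+\Lambda_t\,g(\theta)\big\}$;
>    - compute $\psi^{(t)}$ from (5) at $\theta^{(t)}$, with fresh $k$ and $\mathbf v$.
> 3. **Output:** $\widehat\theta=\Lambda_T^{-1}\sum_tt\,\theta^{(t)}$.

**Theorem 5.** *Assume $(\mathcal A0)$–$(\mathcal A2)$, and let $g$ be $\alpha$-strongly convex. Algorithm 1 makes at most $Q$ queries in expectation, and*

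$$\mathbf EF(\widehat\theta)-\min_{\mathcal C}F\le C\Big(S+\frac{L^2S^2}{\alpha r^2}\Big).$$

When $g$ is merely convex, we first add a small quadratic to it.

### 4.2 A lower bound for all algorithms

Let $\mathbb H_p$ be the set of complex symmetric $p\times p$ matrices with positive definite imaginary part. For $Z\in\mathbb H_p$ and $X\in\mathcal S^{p\times p}$, the matrix $i(X-Z)$ has positive definite real part. Complex symmetric matrices with this property are invertible and form a convex set. On this set, $\log\det$ denotes the continuous branch that is real on real matrices.

Fix $1\le\nu\le d$ and $0\le\beta\le d$, and put $\sigma=d+\nu+i\beta$. For $p\le d$, the *Hua–Pickrell law* $\mathcal P_p(Z)$ on $\mathcal S^{p\times p}$ has density proportional to

$$\exp\big(-\operatorname{Re}[\sigma\log\det(i(X-Z))]\big). \tag{8}$$

For $Z=iI$ this equals $\det(I+X^2)^{-(d+\nu)/2}e^{\beta\operatorname{tr}\arctan X}$. Such a matrix has many eigenvalues in a window of constant width, and tails whose extent is controlled by $\nu$ and $\beta$.

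**Lemma 6.** *Let $X\sim\mathcal P_d(iI)$.*

1. *With probability at least $1-Ce^{-c\nu}$, the eigenvalues of $X$ lie in $\big[-\frac{Cd}{\nu+\beta},\frac{Cd(\nu+\beta)}{\nu^2}\big]$.*
2. *With probability at least $1/7$, at least $d/16$ eigenvalues lie in $[-4,4]$.*

A perturbation of constant norm can rearrange the eigenvalues in the window. The next lemma shows that the tails hide it well. A response consists of $d$ exact real numbers, yet each of the first $\nu$ responses carries only $O(\nu)$ nats about the perturbation.

**Lemma 7.** *Let $X\sim\mathcal P_d(iI)$, and let $H\in\mathcal S^{d\times d}$ be fixed with $\|H\|_2\le K$. Let $\mathbf P_H$ be the law of the transcript of a deterministic algorithm that makes $T<d$ adaptive products with $X+H$. Then*

$$\mathrm{KL}(\mathbf P_H\,\|\,\mathbf P_0)\le C_K\,T(\nu+T),$$

*where $C_K$ depends only on $K$.*

Taking $\nu=d/n$ lets us shrink the window onto any interior cell of level $n$ while keeping the tails inside $[-1,1]$.

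**Theorem 8.** *Let $J$ be an interior cell of level $n$ with $D=D(J)>0$. Let $e=\operatorname{dist}(J,\{\pm1\})$ and $\ell=\sup_{|x|\le1-e/2}|f'(x)|$. Suppose that*

$$d\ge C\big(nQ+(\ell/D)^2(1+Q/n)\big). \tag{9}$$

*Consider any algorithm that knows $A_1,\dots,A_m$ and makes at most $Q$ products with $A_0$ in expectation. There is an instance satisfying $(\mathcal A0)$–$(\mathcal A2)$, with $g=0$, $\operatorname{diam}\mathcal C\le R$ and $m\asymp d(1+Q/n)$, on which its expected error is at least*

$$c\,D\min\Big\{|J|,\frac{LR}{\sqrt{1+Q/n}}\Big\}.$$

## 5 Applications

### 5.1 Schatten norms, entropy and log-determinant

Spectral intervals other than $[-1,1]$ are handled by an affine change of variable.

**Corollary 9.** *Let $\varepsilon\le c\min\{1,(LR)^{3/2}\}$. The table gives, up to constants, the number of queries necessary and sufficient for expected error $\varepsilon$. The constants, including $c$, depend only on $p$ or $q$. For $\alpha$-strongly convex $g$, the same holds with $R^2$ replaced by $\varepsilon/\alpha$.*

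| Objective | $f(x)$ | Spectrum | Queries |
|---|---|---|---|
| Nuclear norm | $\lvert x\rvert$ | $[-1,1]$ | $L^2R^2\,\varepsilon^{-3}$ |
| Schatten, $1<p<3/2$ | $\lvert x\rvert^p$ | $[-1,1]$ | $L^2R^2\,\varepsilon^{-3/p}$ |
| Schatten, $p>3/2$ | $\lvert x\rvert^p$ | $[-1,1]$ | $L^2R^2\,\varepsilon^{-2}$ |
| Entropy | $x\log x$ | $[0,1]$ | $L^2R^2\,\varepsilon^{-5/2}$ |
| Power, $0<q<1$ | $-x^q$ | $[0,1]$ | $L^2R^2\,\varepsilon^{-5/(2q)}$ |
| Log-determinant, $\kappa\ge2$ | $-\log x$ | $[1/\kappa,1]$ | $L^2R^2\,\kappa^{5/2}\varepsilon^{-2}$ |

For $p>3/2$, a random degree makes $|x|^p$ as cheap to optimize as a quadratic. For $p<3/2$, no algorithm achieves this. At $p=3/2$, the two sides of (6) differ by a logarithm.

### 5.2 Variance reduction

For strongly convex problems, [1] gives a $1/T$ rate for SGD, and a linear rate for an SVRG method that periodically computes exact gradients. One might hope to keep the linear rate without these expensive steps.

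Fix a non-affine $f$ and a cell with $D(J)>0$. Condition (9) then requires only $d\ge C_fQ$. Take $r$ in (7) to be a small multiple of $L^2/(\alpha\sqrt Q)$. It follows that, in dimension $d$, every algorithm has worst-case error at least $c_fL^2/(\alpha Q)$ whenever $L^2/\alpha\le Q\le c_fd$. Hence the SGD rate cannot be improved until $\Omega_f(d)$ products have been spent.

## 6 Conclusion

We characterized the matrix-vector complexity of convex spectral-sum optimization, and showed that gradient descent with a random polynomial degree attains it. The characterization is exact up to constants for the objectives in Corollary 9, and up to logarithms for all Hölder continuous convex $f$. We made no attempt to optimize the absolute constants, which are poor in the lower bound. Our hard instances have at least $d$ parameters. The complexity with few parameters, and for the non-convex objectives of Gaussian process learning, is not settled here.

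## References

[1] I. Han, H. Avron, J. Shin. Stochastic Chebyshev gradient descent for spectral optimization. NeurIPS, 2018.

[2] R. Adams et al. Estimating the spectral density of large implicit matrices. arXiv:1802.03451.

[3] E. Hallman, D. Troester. A multilevel approach to stochastic trace estimation. arXiv:2103.10516.

[4] Q. Luo, F. Schäfer. Optimal Krylov on average. arXiv:2504.03914.

[5] A. Agarwal, P. Bartlett, P. Ravikumar, M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. arXiv:1009.0571.

[6] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. J. ACM, 2024.

[7] M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[8] R. Meyer, C. Musco, C. Musco, D. Woodruff. Hutch++: optimal stochastic trace estimation. SOSA, 2021.

[9] L. K. Hua. *Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains.* AMS, 1963.

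[10] Yu. Neretin. Hua-type integrals over unitary groups and over projective limits of unitary groups. Duke Math. J., 2002.

[11] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

[12] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

[13] M. Giles. Multilevel Monte Carlo path simulation. Oper. Res., 2008.

[14] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Oper. Res., 2015.

[15] Y. Hu, X. Chen, N. He. On the bias-variance-cost tradeoff of stochastic optimization. NeurIPS, 2021.

[16] E. W. Cheney. *Introduction to Approximation Theory*, Chapter 4. McGraw-Hill, 1966.

[17] L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. JMLR, 2010.

[18] I. Dumitriu, A. Edelman. Matrix models for beta ensembles. J. Math. Phys., 2002.

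[19] P. Bourgade, A. Nikeghbali, A. Rouault. Circular Jacobi ensembles and deformed Verblunsky coefficients. IMRN, 2009.

## A Proof of theorems

### A.1 Proof of Theorem 5: convergence analysis

The expected number of queries is $TN\le Q$, and $T\ge Q/(2N)$.

Let $V_t(\theta)=\sum_{j\le t}j(\langle\psi^{(j)},\theta\rangle+g(\theta))$. The point $\theta^{(t)}$ minimizes the $\alpha\Lambda_t$-strongly convex function $V_t-t\langle\psi^{(t)},\cdot\rangle$ over $\mathcal C$. Hence

$$\min_{\mathcal C}V_t\ge V_t(\theta^{(t)})-\frac{t^2\|\psi^{(t)}\|_2^2}{2\alpha\Lambda_t}\ge\min_{\mathcal C}V_{t-1}+t\big(\langle\psi^{(t)},\theta^{(t)}\rangle+g(\theta^{(t)})\big)-\frac{\|\psi^{(t)}\|_2^2}\alpha.$$

Let $\theta^*$ minimize $F$. Summing over $t$ and using $\min V_T\le V_T(\theta^*)$ gives

$$\sum_tt\big(\langle\psi^{(t)},\theta^{(t)}-\theta^*\rangle+g(\theta^{(t)})-g(\theta^*)\big)\le\frac1\alpha\sum_t\|\psi^{(t)}\|_2^2. \tag{10}$$

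Put $\epsilon_t=F(\theta^{(t)})-F(\theta^*)$, so that $\epsilon_t\ge\frac\alpha2\|\theta^{(t)}-\theta^*\|_2^2$. Let $\mathbf E_t$ denote expectation given the past. By (3) and Lemmas 1 and 2,

$$\epsilon_t\le\langle\mathbf E_t\psi^{(t)},\theta^{(t)}-\theta^*\rangle+g(\theta^{(t)})-g(\theta^*)+2S+\frac{CLS}r\|\theta^{(t)}-\theta^*\|_2.$$

The last term is at most $\epsilon_t/2+CL^2S^2/(\alpha r^2)$. Combining this with (10) and the second bound of Lemma 2,

$$\frac1{2\Lambda_T}\sum_tt\,\mathbf E\epsilon_t\le2S+\frac{CL^2S^2}{\alpha r^2}\Big(1+\frac{TQ}{\Lambda_TN}\Big).$$

Since $T/\Lambda_T\le4N/Q$, convexity of $F$ completes the proof. ∎

### A.2 Proof of Theorem 8: the lower bound

Replacing $f(x)$ by $f(-x)$ if necessary, assume $J=J_{n,j}$ with $1\le j<n/2$. Put $r=LR$. After rescaling $\theta$, we may assume $R=2$ and $L=r/2$.

Let $K=40000$. We choose a small absolute constant $\eta$ and a large absolute constant $C_1$ below. The constant in (9) is chosen last.

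**The instance.** Let $\delta=\eta|J|$. The measure $f''$ gives mass at least $D$ to $J$. Cover $J$ by at most $1/\eta$ intervals of length $2\delta$ centered in $J$. One of them, $J_0=[x_0-\delta,x_0+\delta]$, has mass $D_0:=f''(J_0)\ge\eta D$. Set

$$\nu=\frac dn,\qquad\beta=\frac dj-\nu,\qquad m=\lceil C_1d(1+Q/n)\rceil.$$

Draw the following independently:

- a matrix $X\sim\mathcal P_d(iI)$;
- a vector $a$ uniform on $\{\pm m^{-1/2}\}^m$;
- matrices $G_1,\dots,G_m$ from the Gaussian orthogonal ensemble, with variance $1/d$ off the diagonal and $2/d$ on it.

Write $G(\theta)=\sum_i\theta_iG_i$, $B=G(a)$ and $M=x_0I+\delta X$. Then $B$ has the same law as $G_1$. For unit vectors $\mathbf v,\theta$, the variable $\mathbf v^\top G(\theta)\mathbf v$ is $\mathcal N(0,2/d)$. The standard norm bound for $B$, and a union bound over $1/4$-nets of the two spheres, show that with probability at least $0.99$,

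$$\|B\|_2\le3,\qquad\sup_{\|\theta\|_2\le1}\|G(\theta)\|_2\le C_0\sqrt{m/d}, \tag{11}$$

where $C_0$ is absolute. Put $u=K\delta$ and $s=\min\{\delta,\frac r{2C_0}\sqrt{d/m}\}$, and define

$$A(\theta)=M+(u+s)B-sG(\theta),\qquad\mathcal C=\{\theta:\|\theta\|_2\le1,\ \|G(\theta)\|_2\le3\}.$$

By Lemma 6 and (9), the eigenvalues of $X$ lie in $[-Cj,Cn^2/j]$ with probability at least $0.99$. By (2), $\delta j\le C\eta e$ and $\delta n^2/j\le C\eta$. For small $\eta$, it follows on this event that

$$\text{the eigenvalues of }M\text{ lie in }[-1+3e/4,\,1/4]. \tag{12}$$

Under (11), every $\theta\in\mathcal C$ satisfies $\|A(\theta)-M\|_2\le3(K+2)\delta\le e/4$, again for small $\eta$.

Thus (11) and (12) imply $(\mathcal A0)$–$(\mathcal A2)$. They also imply that $a\in\mathcal C$, and that $|f'|\le\ell$ on the spectrum of $A(a)=M+uB$.

**The algorithm does not find $a$.** Stop the algorithm after $T=\lceil100Q\rceil$ products, and output $0$ if it has not finished. On a valid instance, this changes the output with probability at most $0.01$. By (9), $T\le\nu$.

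Condition on the $G_i$ and on the algorithm's random seed. This fixes $\mathcal C$ and $A_1,\dots,A_m$. Let $H_a=(u+s)G(a)/\delta$ if $\|G(a)\|_2\le3$, and $H_a=0$ otherwise. Then $\|H_a\|_2\le3(K+1)$, and under (11) we have $A_0=x_0I+\delta(X+H_a)$.

Let $\mathbf P$ be the joint law of $a$ and the transcript when the products are taken with $x_0I+\delta(X+H_a)$. Let $\mathbf P'$ be their joint law when the products are taken with $M$. Lemma 7 gives

$$\mathrm{KL}(\mathbf P\|\mathbf P')\le CT\nu\le CQd/n.$$

Under $\mathbf P'$, the output is independent of $a$. By Hoeffding's inequality, the event $\langle a,\widehat\theta\rangle>1/2$ then has probability at most $e^{-m/8}$. Applying data processing to the indicator of this event gives, for large $C_1$,

$$\mathbf P\big(\langle a,\widehat\theta\rangle>1/2\big)\le\frac{CQd/n+\log2}{m/8}\le0.01. \tag{13}$$

**The spectral-sum increases in the direction $B$.** Write $f=f_1+f_2$, where

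$$f_1(x)=\frac12\int_{J_0}|x-y|\,f''(dy).$$

Both summands are convex, and $\big|f_1(x)-\frac{D_0}2|x-x_0|\big|\le D_0\delta/2$.

Let $P$ be the spectral projector of $X$ for $[-4,4]$, and let $k$ be its rank. Let $M_1,B_1$ be the compressions of $M,B$ to the range of $P$. Since $\|M_1-x_0I\|_2\le4\delta$,

$$\Sigma_{f_1}(M_1+uB_1)-\Sigma_{f_1}(M_1)\ge\frac{D_0}2\big(u\|B_1\|_{\rm nuc}-10\delta d\big).$$

To bound $\Sigma_{f_1}(M+uB)$ from below, delete the off-diagonal blocks with respect to $P$. Use the last display on the first block and (3) on the second. Applying (3) to $f_2$ as well gives

$$\Sigma_f(M+uB)-\Sigma_f(M)\ge\frac{D_0}2\big(u\|B_1\|_{\rm nuc}-10\delta d\big)+u\operatorname{tr}(Y_0B), \tag{14}$$

where $Y_0=f_2'(M)+f_1'(M)(I-P)$.

The matrix $Y_0$ depends only on $M$. Under (12) we have $\|Y_0\|_2\le3\ell$, because $D_0\le2\ell$. For any fixed symmetric $Y$, the variable $\operatorname{tr}(YG_1)$ is centered Gaussian with variance $2\|Y\|_F^2/d$. Therefore $|\operatorname{tr}(Y_0B)|\le C\ell$, except with probability $0.01$.

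By Lemma 6, $k\ge d/16$ with probability at least $1/7$. Given $M$, the variable $\|B_1\|_F^2$ is distributed as $\frac2d\chi^2_{k(k+1)/2}$. So when $k\ge d/16$, it is at least $d/512$, except with probability $0.01$. In that case $\|B_1\|_{\rm nuc}\ge\|B_1\|_F^2/3\ge d/1536$.

Let $Y=f'(M+uB)$. By (3), the left side of (14) is at most $u\operatorname{tr}(YB)$. Since $\frac1{1536}-\frac{10}K\ge\frac1{2500}$, we obtain

$$\frac1d\operatorname{tr}(YB)\ge\frac{D_0}{5000}-\frac{C\ell}d. \tag{15}$$

**The error.** Given $(a,M,B)$, the matrices $G(\theta)$ for $\theta$ in an orthonormal basis of $a^\perp$ are independent copies of $G_1$. Except with probability $0.01$, it follows that

$$|\operatorname{tr}(YG(\theta))|\le C\ell\sqrt m\quad\text{for all }\theta\perp a\text{ with }\|\theta\|_2\le1. \tag{16}$$

We have excluded seven events, each of probability at most $0.01$. So with probability at least $1/7-0.07$, none of them occurs and $k\ge d/16$. In that case, (3), (13), (15) and (16) give

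$$F(\widehat\theta)-F(a)\ge\frac sd\operatorname{tr}\big(YG(a-\widehat\theta)\big)\ge s\Big(\frac{D_0}{10000}-\frac{C\ell\sqrt m}d\Big)\ge c\,sD.$$

Here we used (9) to make $\ell\sqrt m/d$ small compared with $D_0$.

The error is non-negative on all valid instances. Hence some valid instance has expected error at least $c\,sD$. Finally, $s\ge c\min\{|J|,s_n\}$. ∎

### A.3 Proof of Theorem 3 and its corollaries

**Theorem 3.** The upper bound in (7) is Theorem 5. For the upper bound in (6), pick $\theta^{(0)}\in\mathcal C$ and add $\frac\alpha2\|\theta-\theta^{(0)}\|_2^2$ to $g$, with $\alpha=S/R^2$. This changes $F$ by at most $S/2$. Theorem 5 with $r=LR$ then gives error at most $CS$.

The lower bound in (6) follows from Theorem 8, since one product with $A_0$ simulates a query when $A_1,\dots,A_m$ are known. For (7), use the same instances with $R=r/L$ and $g=\frac\alpha2\|\theta\|_2^2$. On $\mathcal C$, this $g$ takes values in $[0,\alpha r^2/L^2]$. ∎

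**Corollary 4.** Here the constants may depend on $f,L,R,\alpha$. Let $f$ be Hölder with exponent $b$. By (2), an interior cell $J$ can be extended by $|J|/3$ on both sides within $[-1,1]$. Convexity then gives $|f'|\le C|J|^{b-1}$ on $J$, so $\Phi_n\le Cn^{-b}$. It follows that

$$S\le C\Phi_*\log(2+1/\Phi_*).$$

A single cell with $D(J)>0$ shows that $\Phi_*\ge c\min\{1,r/\sqrt Q\}$. This proves the first claim.

As a function of $r$, $\Phi_*$ is non-decreasing and $\Phi_*/r$ is non-increasing. Hence $\Phi_*/r^2$ decreases continuously from $\infty$ to $0$. Choose $r$ so that the subtracted term in (7) is half of the first term. Then $\Phi_*\asymp r^2$, which forces $\Phi_*\ge c/Q$. The ratio of the two sides of (7) is $O(S^2/\Phi_*^2)=O(\log^2Q)$. ∎

**Corollary 9.** We use that $s_n\le r\sqrt{n/Q}$, with equality up to a constant when $n\le Q$.

For $|x|^p$ with $1\le p\le2$, we have $D(J)\le p|J|^{p-1}$, with equality for the cells adjacent to $0$. So

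$$\Phi_n\asymp n^{1-p}\min\{1/n,s_n\}.$$

If $p<3/2$, the terms decay geometrically on both sides of $n_*\asymp(Q/r^2)^{1/3}$, and $S\asymp\Phi_*\asymp(r^2/Q)^{p/3}$. If $p>3/2$, they decay geometrically from $n_*=4$, and $S\asymp\Phi_*\asymp r/\sqrt Q$ for $Q\ge r^2$. This also holds for $p>2$, where $D(J)\le C|J|$.

For the entropy ($q=1$) and the powers, $f''(x)\asymp x^{q-2}$. By (2), $D(J_{n,j})\asymp j^{2q-3}n^{2-2q}$ on the left half, and $D(J)=O(1/n)$ on the right half. The cell $j=1$ dominates, so

$$\Phi_n\asymp n^{2-2q}\min\{n^{-2},s_n\}.$$

The peak is at $n_*\asymp(Q/r^2)^{1/5}$, and $S\asymp\Phi_*\asymp(r^2/Q)^{2q/5}$.

For the log-determinant, $D(J)=O(1/n)$ on the right half. On the left half,

$$D(J_{n,j})\asymp\frac{j/n^2}{(1/\kappa+j^2/n^2)^2}\le C\min\{n^2,\kappa^{3/2}/n\}.$$

Thus $S\le Cr\kappa^{5/4}/\sqrt Q$. The cell $j=1$ at level $n_*\asymp\sqrt\kappa$ gives a matching lower bound when $Q\ge r^2\kappa^{5/2}$.

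The lower bounds require $4\le n_*\le Q$, along with the stated conditions on $Q$. All of these hold when $Q$ is within a constant factor of its tabulated value and $\varepsilon\le c\min\{1,r^{3/2}\}$. Now apply (6) with $r=LR$, and (7) with $r=L\sqrt{\varepsilon/\alpha}$. ∎

### A.4 Proof of lemmas

#### A.4.1 Proof of Lemma 1

Start with the two cells of level 2, and recursively split a cell $J$ of level $n$ whenever $|J|>s_n$. This terminates, because $|J|\le\pi/n$ and $s_n$ increases with $n$.

Consider the partition reached at level $n$. Let $\phi_n$ be the continuous function that agrees with $f'$ at its break points in $(-1,1)$, is linear in $\arccos x$ between them, and is constant on its two outer cells. Then $\phi_2=0$. Let $\phi$ be the final function, so that $\phi=\sum_nh_n$ with $h_n=\phi_{2n}-\phi_n$.

The function $h_n$ is supported on the cells of level $n$ that were split. On such an interior cell $J$, it is a hat function of height at most $D(J)\le\Phi_n/s_n$. On such an outer cell, $|h_n|$ rises to $D(J')$ across the interior child $J'$ and then stays constant. Since $|J'|>s_n/2$ and $s_{2n}\ge s_n$, we have $D(J')\le2\Phi_{2n}/s_n$.

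Set $D_n=(\Phi_n+2\Phi_{2n})/s_n$. Then $\sum_nD_ns_n\le3S$ and $\|h_n\|_\infty\le D_n$. Moreover, $h_n\circ\cos$ is $(2nD_n/\pi)$-Lipschitz. Approximating each $h_n$ by Jackson's theorem or by zero proves part 2.

For part 1, let $x$ lie in a final cell $J$ of level $n$, so that $|J|\le s_n$. By construction, $\phi(x)$ is a subgradient of $f$ at some $z\in J$. It suffices to show that

$$f(x)-f(z)-\phi(x)(x-z)\le2S.$$

If $J$ is interior, the left side is at most $|J|D(J)\le\Phi_n$.

If $J$ is outer, say $J=[z,1]$, then $\phi(x)=f'(z)$. Repeatedly splitting the outer cell tiles $[z,1)$ by interior cells $J^{(2n)},J^{(4n)},\dots$, one of each level. Each has length at most $s_n$, and $1-\min J^{(n')}\le2|J^{(n')}|$. The left side is therefore at most

$$\int_z^1\big(f'(y)-f'(z)\big)\,dy\le\sum_{n'>n}2|J^{(n')}|\,D(J^{(n')})\le2\sum_{n'>n}\Phi_{n'}\le2S.\qquad∎$$

#### A.4.2 Proof of Lemma 2

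Since $s_n\ge r\sqrt{\min\{n,Q\}/(2Q)}$, Lemma 1 gives

$$\sum_nD_n\sqrt{\min\{n,Q\}}\le C\sqrt Q\,S/r. \tag{17}$$

Let $\bar k>Q/2$ be the largest allowed value of $k$. By telescoping, $\mathbf E\psi_i=\frac1d\operatorname{tr}(p_{\bar k}(A(\theta))A_i)$. By $(\mathcal A2)$ and (17),

$$\|\mathbf E\psi-\bar\psi\|_2\le L\|\phi-p_{\bar k}\|_\infty\le L\sum_nD_n\min\{1,2n/Q\}\le CLS/r.$$

Assumption $(\mathcal A2)$ also gives $\|\psi\|_2\le Lb_k/q_k$. With $q_k\propto b_k/\sqrt k$, this yields

$$N\,\mathbf E\|\psi\|_2^2\le L^2\Big(\sum_kb_k\sqrt k\Big)^2.$$

By Lemma 1, $b_k\le3\sum_nD_n\min\{1,n/k\}$. Summing geometric series in $k\le Q$ bounds $\sum_kb_k\sqrt k$ by a constant times the left side of (17). ∎

#### A.4.3 Conditioning the Hua–Pickrell law

The following computation is of the kind introduced by Hua [9]; see also [10].

**Lemma 10.** *Let $1\le p\le d$, $\mu=d+\nu-p$ and $Z\in\mathbb H_p$.*

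*(a) The integral of (8) equals $c_p(\det\operatorname{Im}Z)^{(p+1)/2-\operatorname{Re}\sigma}$, where $c_p<\infty$ does not depend on $Z$. If $X\sim\mathcal P_p(Z)$, $U$ is real and invertible, and $H$ is real symmetric, then $UXU^\top+H\sim\mathcal P_p(UZU^\top+H)$.*

*(b) Given its first column $(\xi,\mathbf y)$, the lower right block of $X\sim\mathcal P_p(Z)$ has law $\mathcal P_{p-1}(Z')$, where*

$$Z'=Z_{22}+\frac{(\mathbf y-Z_{21})(\mathbf y-Z_{21})^\top}{\xi-Z_{11}}\in\mathbb H_{p-1}. \tag{18}$$

*(c) If $Z=iI$, then $\xi=\cot\vartheta$ and $\mathbf y=\sqrt{1+\xi^2}\,\mathbf w$, with $\mathbf w=\mathbf g/\chi$. Here $\vartheta,\mathbf g,\chi$ are independent, $\mathbf g\sim\mathcal N(0,I_{p-1})$, $\chi^2$ is chi-squared with $2\mu+1$ degrees of freedom, and $\vartheta$ has density proportional to $(\sin\vartheta)^{\mu-1}e^{-\beta\vartheta}$ on $(0,\pi)$.*

**Proof.** Congruence by $U$ adds $2\log|\det U|$ to $\log\det$, and has Jacobian $|\det U|^{p+1}$. This proves (a), apart from the finiteness of $c_p$.

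The Schur complement of the first entry of $i(X-Z)$ is $i(X_{22}-Z')$. Positive definiteness of the Hermitian part is preserved by inversion and by passing to principal submatrices. It is therefore preserved by Schur complements, so $Z'\in\mathbb H_{p-1}$. By continuity of the branches,

$$\log\det(i(X-Z))=\log(i(\xi-Z_{11}))+\log\det(i(X_{22}-Z')).$$

This proves (b).

For $Z=iI$, we have $\operatorname{Im}Z'=I+\mathbf y\mathbf y^\top/(1+\xi^2)$. Integrate out $X_{22}$ using (a), and substitute $\mathbf y=\sqrt{1+\xi^2}\,\mathbf w$. What remains is

$$c_{p-1}\,(1+\xi^2)^{-(\mu+1)/2}e^{\beta\arctan\xi}\,(1+\|\mathbf w\|_2^2)^{-\mu-p/2}\,d\xi\,d\mathbf w.$$

This is integrable because $\mu\ge1$, so $c_p<\infty$ by induction. The factor in $\mathbf w$ is a multivariate Student density, and the substitution $\xi=\cot\vartheta$ gives (c). ∎

#### A.4.4 Proof of Lemma 6

**Part 1.** We tridiagonalize $X$ as in [18]; see [19] for a related model on the unit circle. Reveal the first column, rotate the remaining coordinates so that its off-diagonal part points along the next basis vector, and repeat.

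Let $\vartheta_t,\xi_t,\mathbf w_t$ be the variables of Lemma 10(c) at step $t$, where $\mu=\mu_t=\nu+t-1$. Put $\rho_t=\|\mathbf w_t\|_2^2$, with $\rho_0=\rho_d=\xi_0=0$.

We claim that the parameter at step $t$ is $\operatorname{diag}(\zeta_t,i,\dots,i)$, where $\zeta_t=i+\rho_{t-1}(\xi_{t-1}+i)$. If this holds at step $t$, then Lemma 10(a) and (c) give the diagonal and subdiagonal entries

$$a_t=\rho_{t-1}\xi_{t-1}+(1+\rho_{t-1})\xi_t,\qquad b_t=\sqrt{(1+\rho_{t-1})(1+\xi_t^2)\rho_t}.$$

By (18), $\zeta_{t+1}=i+b_t^2/(a_t-\zeta_t)=i+\rho_t(\xi_t+i)$. The claim follows by induction.

The quadratic form of the tridiagonal matrix at a unit vector $\mathbf v$ is

$$\sum_t\Big[\xi_t(y_t^2+z_t^2)+2\sqrt{1+\xi_t^2}\,y_tz_t\Big],\qquad y_t=\sqrt{1+\rho_{t-1}}\,v_t,\quad z_t=\sqrt{\rho_t}\,v_{t+1}.$$

Put $\tau_t=\tan(\vartheta_t/2)$. The $t$-th summand is a quadratic form in $(y_t,z_t)$ with eigenvalues $1/\tau_t$ and $-\tau_t$.

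We now bound $\tau_t$, dropping the subscript. The density of $\log\tau$ has logarithmic derivative

$$\frac{\mu(1-\tau^2)-2\beta\tau}{1+\tau^2}.$$

Let $\bar\tau=\mu/(\mu+\beta)$. For $\tau\le\bar\tau/4$, the derivative is at least $\mu/3$. For $\tau\ge2\bar\tau$, the numerator is at most $-\mu(\tau^2-2\tau+3)$, so the derivative is at most $-\mu/2$. Shifting each tail by one unit shows that $\bar\tau/11\le\tau\le6\bar\tau$, except with probability $2e^{-\mu/3}$.

Since $\mu_t\le2d$, chi-squared tail bounds give $1+\rho_t\le4d/\mu_t$, except with probability $Ce^{-c\mu_t}$. All these failure probabilities sum to at most $Ce^{-c\nu}$.

On the remaining event, $y_t^2+z_t^2\le C(d/\mu_t)(v_t^2+v_{t+1}^2)$. The quadratic form therefore lies between $-C\max_td/(\mu_t+\beta)$ and $C\max_td(\mu_t+\beta)/\mu_t^2$. Both maxima are attained at $\mu_1=\nu$.

**Part 2.** Apply Lemma 10(a) with $Z=(x+iy)I$, and differentiate in $x$ and $y$ at $(0,1)$. Differentiation under the integral is valid, because the logarithmic derivatives of the integrand are bounded near this point, uniformly in $X$. The two resulting identities are the imaginary and real parts of

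$$\frac\sigma d\,\mathbf E\operatorname{tr}(I+iX)^{-1}=\operatorname{Re}\sigma-\frac{d+1}2.$$

The right side is at least $\operatorname{Re}\sigma/2$, and $\beta\le\operatorname{Re}\sigma$. Dividing by $\sigma$ and taking real parts shows that $W=\frac1d\operatorname{tr}(I+X^2)^{-1}$ has mean at least $1/4$.

As $W\le1$, we have $W\ge1/8$ with probability at least $1/7$. Eigenvalues outside $[-4,4]$ contribute at most $1/17$ to $W$. On this event, the fraction of eigenvalues inside is at least $1/8-1/17>1/16$. ∎

#### A.4.5 Proof of Lemma 7

In this proof, constants may depend on $K$. By Gram–Schmidt and padding, we may assume that the queries are orthonormal.

After $t$ queries, the unobserved part of the matrix is its compression to their orthogonal complement, which has dimension $p=d-t$. Suppose the matrix has law $\mathcal P_d(Z)$. By Lemma 10(a) and (b), the compression has conditional law $\mathcal P_p(\Gamma(Z))$. The map $\Gamma:\mathbb H_d\to\mathbb H_p$ is a composition of rotations and maps of the form (18). It depends only on the transcript, and it is holomorphic.

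Fix a transcript, and put $Z_0=\Gamma(iI)$ and $Z_1=\Gamma(iI+H)$. By symmetry of the matrix, the components of the next response along the earlier queries are already known. By the chain rule for KL divergence, it therefore suffices to prove that

$$\mathrm{KL}(X_1\mathbf q\,\|\,X_0\mathbf q)\le C\mu,\qquad\mu=\nu+t, \tag{19}$$

for $X_0\sim\mathcal P_p(Z_0)$, $X_1\sim\mathcal P_p(Z_1)$ and every unit vector $\mathbf q$.

**The two parameters stay close.** The matrix $iI+\omega H$ lies in $\mathbb H_d$ for all $\omega$ in the strip $|\operatorname{Im}\omega|<1/K$. For real $\mathbf v\ne0$, the function

$$\omega\mapsto\mathbf v^\top\Gamma(iI+\omega H)\mathbf v$$

maps this strip holomorphically into the upper half-plane. By the Schwarz–Pick lemma, the hyperbolic distance between its values at $0$ and $1$ is at most the distance from $0$ to $1$ in the strip, which is $\pi K/2$. Since this holds for every $\mathbf v$,

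$$c\operatorname{Im}Z_0\preceq\operatorname{Im}Z_1\preceq C\operatorname{Im}Z_0,\qquad-C\operatorname{Im}Z_0\preceq\operatorname{Re}(Z_1-Z_0)\preceq C\operatorname{Im}Z_0. \tag{20}$$

These constants do not depend on $t$ or on the transcript.

Each update (18) adds a complex matrix of rank at most one, whose imaginary part has rank at most two. Both imaginary parts start at $I$, so

$$\operatorname{rank}(\operatorname{Im}Z_1-\operatorname{Im}Z_0)\le4t. \tag{21}$$

**Standardization.** Let $U_0=O(\operatorname{Im}Z_0)^{-1/2}$, where the orthogonal matrix $O$ is chosen so that $U_0^\top\mathbf e_1$ is parallel to $\mathbf q$. Apply the map $X\mapsto U_0(X-\operatorname{Re}Z_0)U_0^\top$ to both matrices. This preserves (20) and (21), and the new first column is an invertible affine function of $X\mathbf q$. We may thus assume $Z_0=iI$ and $\mathbf q=\mathbf e_1$.

Let $(x_1,\mathbf x_2)$ be the first column of $\operatorname{Re}Z_1$, and write

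$$\operatorname{Im}Z_1=UU^\top,\qquad U=\begin{pmatrix}b&0\\ \mathbf z&V\end{pmatrix},\qquad b>0,\quad V\succ0.$$

By (20), the quantities $|x_1|$, $\|\mathbf x_2\|_2$, $\|\mathbf z\|_2$, $b^{\pm1}$ and $\|V^{\pm1}\|_2$ are at most $C$. By (21), $V^2-I$ has rank at most $4t+1$.

By Lemma 10, the first column of $X_0$ is distributed as $(\xi,\sqrt{1+\xi^2}\,\mathbf w)$. The first column of $X_1$ is distributed as

$$\big(\widetilde\xi,\ \mathbf x_2+b\xi\mathbf z+b\sqrt{1+\xi^2}\,V\mathbf w\big),\qquad\widetilde\xi=x_1+b^2\xi.$$

We bound the divergence of the first coordinate, and then the conditional divergence of the others.

**The first coordinate.** We have $1+\widetilde\xi^{\,2}\asymp1+\xi^2$. Also $\operatorname{arccot}\widetilde\xi\le C\operatorname{arccot}\xi=C\vartheta$, because $\operatorname{arccot}x\asymp1/(1+\max\{x,0\})$. The density of $\xi$ is proportional to $(1+\xi^2)^{-(\mu+1)/2}e^{-\beta\operatorname{arccot}\xi}$. Hence

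$$\mathrm{KL}(\widetilde\xi\,\|\,\xi)=\mathbf E\Big[\frac{\mu+1}2\log\frac{1+\widetilde\xi^{\,2}}{1+\xi^2}+\beta(\operatorname{arccot}\widetilde\xi-\vartheta)\Big]-2\log b\le C\mu+C\beta\,\mathbf E\vartheta.$$

For $\beta>0$, the density of $\vartheta$ is a non-increasing function times the Gamma density with shape $\mu$ and rate $\beta$. So $\beta\,\mathbf E\vartheta\le\mu$, and the divergence is at most $C\mu$.

**The remaining coordinates.** Condition on the first coordinate, and divide the others by the square root of one plus its square. Under $X_0$, the result has the law of $\mathbf g/\chi$. Under $X_1$, it has the law of $\mathbf h+V\mathbf g/(\chi/\lambda)$, where

$$\mathbf h=\frac{\mathbf x_2+b\xi\mathbf z}{(1+\widetilde\xi^{\,2})^{1/2}},\qquad\lambda=b\Big(\frac{1+\xi^2}{1+\widetilde\xi^{\,2}}\Big)^{1/2}.$$

Both are fixed by the conditioning, and $\|\mathbf h\|_2,\lambda^{\pm1}\le C$.

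Revealing the denominators $\chi$ and $\chi/\lambda$ can only increase the divergence. By the formulas for the KL divergence between Gamma laws and between Gaussian laws, it is at most

$$\frac{2\mu+1}2\big(\lambda^{-2}-1+2\log\lambda\big)+\frac{2\mu+1}{2\lambda^2}\|\mathbf h\|_2^2+\frac12\operatorname{tr}\big(V^2-I-\log V^2\big).$$

The first two terms are at most $C\mu$. The last is at most $C(4t+1)\le C\mu$, since at most $4t+1$ eigenvalues of $V$ differ from $1$. This proves (19), and summing over $t<T$ completes the proof. ∎
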